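\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{construction}{Construction}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfR}{\mathbf{R}}
\newcommand{\bfS}{\mathbf{S}}
\newcommand{\rA}{\mathtt{A}}
\newcommand{\rR}{\mathtt{R}}
\newcommand{\rF}{\mathtt{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ent}{\mathrm{H}}
\newcommand{\leak}{\mathrm{L}}
\newcommand{\kl}[2]{\mathrm{D}(#1\Vert #2)}
\newcommand{\ps}{p_\star}
\newcommand{\smax}{s_{\max}}

\title{A Short Optimality Proof for Sparse Secret Sharing with Threshold Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the sharing of a sparse private matrix $\bfA$ among $n$
non-colluding workers through sparse shares $\bfA+\alpha_i\bfR$. The entries of
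$\bfA$ are i.i.d.\ with uniformly distributed non-zero values, and $\bfR$ is
drawn entry by entry. Egger, Xhemrishi, Wachter-Zeh and Bitar introduced a
two-parameter family of distributions for $\bfR$. Using Lagrange multipliers,
they showed that the member with the least leakage at a given sparsity is
described by a root of a polynomial of degree $n+1$. We give a short proof of
this theorem that uses no derivatives and no explicit formula for the leakage.
At the root, the probability of a padding symbol is exponential in the number
of shares that it sets to zero. It follows that the excess leakage of any other
member of equal sparsity is a Kullback--Leibler divergence. A few more lines
show that, for every non-extreme sparsity, the same distribution uniquely
minimizes the average leakage among all conditional distributions with that
average sparsity.
\end{abstract}

\section{Introduction}\label{sec:intro}
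We study a main node that hands the product of two sparse private matrices to
workers that may be curious or slow. Shamir's secret sharing~\cite{shamir}
deals with both kinds of worker, but its shares are uniformly distributed, so
the savings of sparse arithmetic are lost. To keep the shares sparse, the
padding has to depend on the data, and each share then reveals some
information. The design problem is to make this leakage as small as the desired
sparsity allows.

Trading privacy for sparsity was proposed in~\cite{isit22}. For the two shares
$\bfR$ and $\bfA+\bfR$, the best padding within a parametric family was
determined in~\cite{itw22}. Egger, Xhemrishi, Wachter-Zeh and
Bitar~\cite{source} passed to $n$ shares $\bfA+\alpha_i\bfR$, which gives
straggler tolerance directly. Their main result~\cite[Theorem~1]{source}
locates the best member of a two-parameter family at a root of an explicit
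polynomial. The proof expands the leakage into five terms, attaches three
Lagrange multipliers, solves a system of seven equations and appeals to
convexity. The theorem reappears in the journal
article~\cite[Theorem~2]{journal}. The proof we compare against is that
of~\cite{source}, and we know of no shorter one in the literature.

Two related questions are left open in these works. The restriction to a
parametric family is supported by numerical evidence for two
shares~\cite{itw22,journal}. Giving all shares the same sparsity is shown to be
best for two shares~\cite[Lemma~1]{source} and is conjectured to be best for
$n\geq3$~\cite[Section~VI]{journal}.

In this work, we prove the theorem of~\cite{source} by counting the shares that
vanish. The sparsity constraint fixes the mean of this count, and the
polynomial equation says that the logarithm of the padding distribution is
affine in it. Optimality then reduces to the non-negativity of a divergence.
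Existence and uniqueness of the relevant root come with the proof. In the model
of~\cite{source}, the same identity also answers both questions above for every
sparsity other than the two extreme ones.

The construction, the polynomial and the relation $p_1v^n=u\ps^n$ used below
are due to~\cite{source}, where this relation is the outcome of the Lagrange
computation. Certifying an exponential distribution by a divergence is the
classical argument for the maximum entropy principle~\cite{jaynes},
\cite[Theorem~12.1.1]{cover}, and the resulting identity is an instance of
Csisz\'ar's Pythagorean identity~\cite{csiszar}. Our contribution is to
recognize the count that makes this argument apply. No result
of~\cite{isit22,itw22,source,journal} is used in our proofs.

\section{Preliminaries}\label{sec:prelim}
\emph{Notation:} Bold letters such as $\bfA$ stand for matrices, and typewriter
letters such as $\rA$ for a single random entry. We write $\Fq$ for the field
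with $q$ elements, $\Fq^*:=\Fq\setminus\{0\}$ and $[n]:=\{1,\dots,n\}$.
Entropy $\ent$, mutual information $\mathrm{I}$ and Kullback--Leibler
divergence $\mathrm{D}$ use logarithms to the base $q$. Gibbs'
inequality~\cite[Theorem~2.6.3]{cover} states that two probability mass
functions (PMFs) on a finite set satisfy $\kl{P}{Q}\geq0$, with equality only
for $P=Q$.

\emph{System Model:} We adopt the model of~\cite{source}. The private matrix
$\bfA$ has i.i.d.\ entries with
\begin{equation*}
 \Pr\{\rA=0\}=s,\qquad \Pr\{\rA=a\}=\frac{1-s}{q-1}\quad(a\in\Fq^*),
\end{equation*}
where $0<s<1$. Let $2\leq n<q$, and fix distinct
$\alpha_1,\dots,\alpha_n\in\Fq^*$. Each entry of the padding $\bfR$ is drawn
independently, given the matching entry of $\bfA$, from a conditional PMF
$P(r|a)$. Worker $i$ receives $\bfA+\alpha_i\bfR$, whose entries are
distributed as
\begin{equation*}
 \rF_i:=\rA+\alpha_i\rR .
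\end{equation*}
The \emph{sparsity} of this share is $\Pr\{\rF_i=0\}$. Since the PMF of $\rA$
is fixed, we also write $P$ for the joint PMF of $(\rA,\rR)$, and we use it as
a subscript on expectations and entropies.

A second matrix $\bfB$ is shared in the same way with a padding $\bfS$. The
products $(\bfA+\alpha_i\bfR)(\bfB+\alpha_i\bfS)$ are values of a polynomial of
degree at most two with constant term $\bfA\bfB$. For $n\geq3$, any three
responses therefore suffice. The two paddings are designed separately, so we
only discuss $\bfA$.

\emph{Privacy Measure:} The workers do not collude. The leakage of share $i$
per entry is $\leak_i(P):=\mathrm{I}(\rA;\rF_i)$.

\section{Motivating Example}\label{sec:example}
The proof revolves around the number of vanishing shares,
\begin{equation*}
 N(a,r):=\bigl|\{i\in[n]: a+\alpha_i r=0\}\bigr| .
\end{equation*}
Take $q=5$ and $(\alpha_1,\alpha_2,\alpha_3)=(1,2,3)$, and let $Q(r|a)$ be
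proportional to $2^{N(a,r)}$. Listing the values for $r=0,\dots,4$, we get
\begin{align*}
 N(0,\cdot)&=(3,0,0,0,0), & Q(\cdot|0)&=\tfrac1{12}(8,1,1,1,1),\\
 N(1,\cdot)&=(0,0,1,1,1), & Q(\cdot|1)&=\tfrac1{8}(1,1,2,2,2).
\end{align*}
The rows for $a=2,3,4$ are permutations of the row for $a=1$. For $s=4/5$,
every share has sparsity $7/12$.

Now let $P$ be any other padding whose three shares have this sparsity. Then
$\E_P N(\rA,\rR)=7/4$, and so
\begin{equation*}
 \E_P\log Q(\rR|\rA)=\tfrac74\log2-\tfrac45\log12-\tfrac15\log8
\end{equation*}
whatever $P$ is. Gibbs' inequality now shows that $Q$ has the largest
conditional entropy $\ent(\rR|\rA)$ among these paddings. We will see that the
polynomial of~\cite{source} singles out exactly the paddings of this
exponential form, with a suitable base in place of $2$.

\section{Optimal Straggler-Tolerant Sparse Secret Sharing}\label{sec:scheme}
We first recall the family of paddings and then state the results.

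\begin{construction}[{\cite[Construction~1]{source}}]\label{con}
For $0\leq p_1\leq1$ and $0\leq\ps\leq1/n$, put
\begin{equation*}
 u:=\frac{1-p_1}{q-1},\qquad v:=\frac{1-n\ps}{q-n},
\end{equation*}
and define, for $r\in\Fq$ and $a\in\Fq^*$,
\begin{align*}
 P(r|0)&=\begin{cases}p_1,& r=0,\\ u,&\text{otherwise,}\end{cases}\\
 P(r|a)&=\begin{cases}\ps,& r=-a/\alpha_i\text{ for some }i\in[n],\\
                      v,&\text{otherwise.}\end{cases}
\end{align*}
\end{construction}

Share $i$ vanishes exactly when $\rR=-\rA/\alpha_i$, so every share has
sparsity $sp_1+(1-s)\ps$. The attainable sparsities thus run from $0$ to
$\smax:=s+(1-s)/n$. Prescribing a sparsity $s_d\in[0,\smax]$ amounts to setting
\begin{equation}\label{eq:p1}
 p_1=\frac{s_d-\ps(1-s)}{s}.
\end{equation}
We call a real number $\ps$ \emph{admissible} if, together with~\eqref{eq:p1},
it defines a PMF, i.e., if $p_1,u,\ps,v\geq0$. The admissible values form a
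closed interval, which is a single point exactly when $s_d\in\{0,\smax\}$.

With $s_1:=s_d/(1-s)$, $s_2:=(s-s_d)/(1-s)$ and $c:=(q-1)/(q-n)^n$, let
\begin{equation*}
 \Phi(x):=c\,(s_1-x)(1-nx)^n-(s_2+x)\,x^n .
\end{equation*}
By the binomial theorem, $\Phi(x)=\sum_{j=0}^{n+1}b_jx^j$ with $b_0=cs_1$ and
\begin{align*}
 b_k&=c\Bigl(s_1\tbinom nk(-n)^k-\tbinom n{k-1}(-n)^{k-1}\Bigr),
      \quad k\in[n-1],\\
 b_n&=c\bigl(s_1(-n)^n-n(-n)^{n-1}\bigr)-s_2,\\
 b_{n+1}&=-1-c(-n)^n .
\end{align*}
This is the polynomial of~\cite{source}.

\begin{theorem}[{\cite[Theorem~1]{source}}]\label{thm:main}
In the model of Section~\ref{sec:prelim}, let $0\leq s_d\leq\smax$. Then
$\Phi$ has exactly one admissible root $\ps$, and this root satisfies
\begin{equation}\label{eq:range}
 0\leq\ps(1-s)\leq\min\{s_d,1/n\}.
\end{equation}
Let $Q$ be the PMF given by this root and~\eqref{eq:p1}. Among the PMFs of
Construction~\ref{con} with sparsity $s_d$, it is the unique minimizer of the
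leakage of each share, and hence of their average.
\end{theorem}

\begin{remark}
In~\cite{source}, the root is described by~\eqref{eq:range}, and it is left
implicit that the root must define a PMF. Whenever~\eqref{eq:range} isolates a
root, Theorem~\ref{thm:main} shows that it is ours. In general, admissibility
is needed. For $q=3$, $n=2$, $s=3/4$ and $s_d=1/2$, we have
$\Phi(x)=(1-x)(9x^2-14x+4)$. All three roots satisfy~\eqref{eq:range}, but only
$(7-\sqrt{13})/9$ gives $v\geq0$.
\end{remark}

The same PMF stays optimal when the competitors need not follow
Construction~\ref{con} and their shares may differ in sparsity.

\begin{theorem}\label{thm:all}
In the model of Section~\ref{sec:prelim}, let $0<s_d<\smax$, and let $Q$ be as
in Theorem~\ref{thm:main}. Every conditional PMF $P$ whose $n$ shares have
average sparsity $s_d$ satisfies
\begin{equation*}
 \frac1n\sum_{i\in[n]}\leak_i(P)\geq\leak_1(Q),
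\end{equation*}
with equality only for $P=Q$.
\end{theorem}

For these values of $s_d$, Theorem~\ref{thm:all} solves the unrestricted
problem posed in~\cite[Proposition~1]{source} and confirms the equal-sparsity
conjecture of~\cite[Section~VI]{journal}. No padding has average sparsity above
$\smax$, because at most one share vanishes when $\rA\neq0$. The proof of
Theorem~\ref{thm:all} is in the appendix and is not needed for
Theorem~\ref{thm:main}.

\section{Analysis of the Leakage at a Fixed Sparsity}\label{sec:analysis}
We find the root, show that it maximizes the entropy of the padding, and
convert entropy into leakage.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The root.} By~\eqref{eq:p1}, we have $s_1-\ps=\frac{s}{1-s}p_1$ and
$s_2+\ps=\frac{s}{1-s}(1-p_1)$. Hence
\begin{equation*}
 \Phi(\ps)=\frac{s(q-1)}{1-s}\bigl(p_1v^n-u\ps^n\bigr).
\end{equation*}
As $\ps$ crosses the admissible interval, $p_1v^n$ decreases strictly to $0$
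and $u\ps^n$ increases strictly from $0$. So there is exactly one admissible
root, and~\eqref{eq:range} follows from $\ps,p_1,v\geq0$. If the interval is a
single point, there is nothing to minimize. Otherwise the root is interior, and
$p_1,u,\ps,v$ are all positive there.

\emph{The entropy of the padding.} At the root, put $w:=\ps/v$, so that
$p_1/u=w^n$. For $a=0$, the count $N(a,r)$ is $n$ at $r=0$ and $0$ elsewhere.
For $a\neq0$, it is $1$ at the points $r=-a/\alpha_i$ and $0$ elsewhere.
Therefore
\begin{equation*}
 Q(r|a)=g(a)\,w^{N(a,r)},
\end{equation*}
where $g(0):=u$ and $g(a):=v$ for $a\neq0$. Any $P$ whose shares have average
sparsity $s_d$ has $\E_PN(\rA,\rR)=ns_d$. Thus
\begin{equation*}
 \E_P\log Q(\rR|\rA)=\E\log g(\rA)+ns_d\log w
\end{equation*}
does not depend on $P$. Taking $P=Q$ identifies it as $-\ent_Q(\rR|\rA)$, and
so
\begin{equation}\label{eq:gibbs}
 \ent_Q(\rR|\rA)-\ent_P(\rR|\rA)
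 =\E_P\log\frac{P(\rR|\rA)}{Q(\rR|\rA)}=\kl{P}{Q}.
\end{equation}

\emph{The leakage.} Let $P$ follow Construction~\ref{con} with sparsity $s_d$.
Multiplying $(\rA,\rR)$ by an element of $\Fq^*$ preserves its distribution, so
a share takes all non-zero values equally often. Whatever $P$ is, each share
therefore has the PMF $\mu$ with $\mu(0)=s_d$ and $\mu(f)=(1-s_d)/(q-1)$ for
$f\neq0$. Given $\rA$, the variables $\rF_i$ and $\rR$ determine each other, so
$\leak_i(P)=\ent(\mu)-\ent_P(\rR|\rA)$. By~\eqref{eq:gibbs},
\begin{equation*}
 \leak_i(P)-\leak_i(Q)=\kl{P}{Q},
\end{equation*}
which is positive unless $P=Q$.
\end{proof}

\section{Conclusion}
We gave a short proof of the optimality theorem of~\cite{source} for sparse
secret sharing with threshold two. Its polynomial equation expresses that every
vanishing share multiplies the probability of a padding symbol by the same
factor, and Gibbs' inequality does the rest. For non-extreme sparsities, the
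same padding minimizes the average leakage among all entrywise paddings of
equal average sparsity. Our argument relies on the non-zero values of $\rA$
being uniform and on each worker seeing a single share. Other input
distributions and colluding workers are not covered.

\appendix
\subsection{Proof of Theorem~\ref{thm:all}}
For a general padding, the shares need not have the PMF $\mu$. We account for
the difference with the standard chain rule for the
divergence~\cite[Theorem~2.5.3]{cover}.

\begin{proof}
Since $0<s_d<\smax$, both $Q$ and $\mu$ are strictly positive.
Identity~\eqref{eq:gibbs} applies to $P$, because it was derived from the
average sparsity alone. Let $\mu_i$ be the PMF of $\rF_i$ under $P$. Then
$\leak_i(P)=\ent(\mu_i)-\ent_P(\rR|\rA)$, where
\begin{align*}
 \ent(\mu_i)={}&-\mu_i(0)\log s_d-(1-\mu_i(0))\log\tfrac{1-s_d}{q-1}\\
               &-\kl{\mu_i}{\mu}.
\end{align*}
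The numbers $\mu_i(0)$ average to $s_d$, so the first line averages to
$\ent(\mu)$. Combining this with~\eqref{eq:gibbs} gives
\begin{align*}
 &\frac1n\sum_{i\in[n]}\leak_i(P)-\leak_1(Q)\\
 &\qquad=\frac1n\sum_{i\in[n]}\bigl(\kl{P}{Q}-\kl{\mu_i}{\mu}\bigr).
\end{align*}
As $\rF_i$ is a function of $(\rA,\rR)$, the chain rule turns the $i$-th
summand into
\begin{equation*}
 \sum_{f:\,\mu_i(f)>0}\mu_i(f)\,
 \kl{P_{\rA,\rR|\rF_i=f}}{Q_{\rA,\rR|\rF_i=f}}\geq0 .
\end{equation*}
This proves the inequality.

If equality holds, all these conditional divergences vanish. Hence
$P(a,r)/Q(a,r)=\mu_i(f_i)/\mu(f_i)$ for all $a$, $r$ and $i$, where
$f_i:=a+\alpha_ir$. Since $\alpha_1\neq\alpha_2$, the map
$(a,r)\mapsto(f_1,f_2)$ is a bijection of $\Fq^2$. The ratio $P/Q$ is a
function of $f_1$ alone and also of $f_2$ alone, so it is constant. Thus $P=Q$.
\end{proof}

\end{document}
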